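# Online Fair Division with Frequency Predictions Beyond Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neoh, Peters, and Teh showed that, for additive valuations, every share guarantee achievable offline is also achievable online given *frequency predictions*. Such a prediction specifies a valuation up to a renaming of the goods, so it makes sense for any valuation. We ask whether their theorem survives without additivity, focusing on the maximin share (MMS). For XOS valuations, where a constant fraction of MMS is achievable offline, we prove that no online algorithm for $n$ agents guarantees more than $1/n$ of MMS. This is almost exactly tight: $1/(n+1)$ is achievable for XOS valuations, and $1/(n+2)$ for all subadditive valuations. Submodular valuations behave differently. For these we guarantee more than $1/3$ of MMS, and show that the optimal ratio tends to $1-(1-1/n)^n$ as the goods become small.

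## 1. Introduction

Indivisible resources often have to be assigned as soon as they become available, to recipients who do not value them additively. Consider a computing cluster that hands out machines as they are freed. One team can only combine machines in the same rack, while another can only combine machines of the same hardware generation. Each team may have an accurate forecast of how many machines of each of its own categories will appear. These forecasts reveal neither the order of arrival nor how the two classifications overlap.

For additive valuations, Neoh, Peters, and Teh (2026) model such forecasts as *frequency predictions*: the algorithm is told each agent's multiset of values. They prove that this information removes the entire cost of deciding online for *share-based* fairness, in which each agent must reach a threshold determined by her own valuation and the number of agents. They also observe that their positive results depend on additivity, and formulate no model without it.

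There is, however, a canonical one. A multiset of values is the same thing as an additive valuation known up to a renaming of the goods. Any valuation can be known in this sense, and this knowledge is all that is needed to compute a share. This leads to our question: *if every agent's valuation is known up to renaming, how much of the offline share guarantee survives online?*

### 1.1 Our Contributions

We answer this question for the maximin share, against an adaptive adversary and with fairness evaluated on the final allocation. Table 1 gives an overview.

In Section 3, we show that for XOS valuations no online algorithm guarantees more than $1/n$ of MMS, which is what a uniformly random allocation provides in expectation. The gap between the offline and online ratios is therefore linear in $n$, whereas for additive valuations there is no gap at all. The proof uses a multiset of weights that is nearly invariant under rescaling. It lets the adversary control how quickly each agent's opportunities expire without ever contradicting the predictions.

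In Section 4, we show that this collapse does not occur for submodular valuations. A greedy algorithm that uses only two numbers from each prediction guarantees $\frac{n}{3n-2}$-MMS.

In Section 5, we nearly match the impossibility. A short reduction to the additive case gives $\frac1{n+1}$-MMS for XOS valuations. Our main algorithmic result gives $\frac1{n+2}$-MMS for all subadditive valuations. For both classes, the reciprocal of the optimal ratio is thus determined to within an additive $2$. For two and three agents we determine it exactly.

Finally, in Section 6, we obtain the optimal ratio for submodular valuations with small goods.

| Valuations | Achievable offline | Achievable online | Online upper bound |
|---|---|---|---|
| Submodular | $10/27$ | $\frac n{3n-2}$ | $1-(1-\frac1n)^n$ |
| Submodular, $\varepsilon$-small goods | | $1-(1-\frac1n)^n-3\sqrt\varepsilon$ | $1-(1-\frac1n)^n$ |
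| XOS | $3/13$ | $\frac1{n+1}$ | $\frac1n$ |
| Subadditive | $\Omega(1/\log\log n)$ | $\frac1{n+2}$ | $\frac1n$ |

*Table 1: MMS ratios. The online entries assume frequency predictions and are proved here. The offline entries are due, from top to bottom, to Ben Uziahu and Feige (2023), Akrami et al. (2023), and Feige (2025).*

### 1.2 Further Related Work

**Online Fair Division with Predictions.** To our knowledge, earlier work on frequency predictions in fair division assumes additive valuations. Neoh and Teh (2026) determine when these predictions allow approximate envy-freeness up to one good. Zhou et al. (2023) study MMS given total values, while Berlin et al. (2026) and Chen and Zhu (2026) study it given the shares themselves. The preprint arXiv:2612.26547 gives an algorithm for additive valuations that uses a share and a count of large goods for each agent. Section 4 uses the same kind of information.

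**Other Online Models.** Chawla et al. (2026) study MMS for non-additive valuations when the *agents* arrive online and the goods are all available at the start. Kawase and Sumita (2022) obtain an asymptotic ratio of $1/n$ for online egalitarian welfare with additive valuations and no predictions. Our bound of $1/n$ concerns each agent's own share, and holds although the predictions are exact.

**Random Bundles.** Splitting a set at random is a standard tool for subadditive valuations (Feige, 2009). The offline form of our Lemma 5.3 is a statement about the quantile shares of Babichenko et al. (2024); see also Jain et al. (2026). Its proof assigns each good to the agent with the largest potential gap and sums one inequality per agent. This scheme refines the method of Erdős and Selfridge (1973), and it appears in recent work on the Erdős matching conjecture (arXiv:2612.27190; see also arXiv:2612.18564). We claim neither the scheme nor the offline statement as a contribution, and we prove the online version that we need in full.

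## 2. Preliminaries

Write $[z]=\{1,\dots,z\}$. There is a set $N=[n]$ of $n\ge2$ agents and a set $G$ of $m$ goods. Each valuation $v_i:2^G\to\mathbb R_{\ge0}$ is monotone, with $v_i(\varnothing)=0$. We write $v(g\mid S)=v(S\cup\{g\})-v(S)$. A valuation $v$ is

- *submodular* if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$;
- *XOS* if it is a pointwise maximum of nonnegative additive functions;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

Each class is contained in the next. An allocation $\mathcal A=(A_1,\dots,A_n)$ is a partition of $G$.

**Definition 2.1 (MMS).** The maximin share $\mathsf{MMS}_i$ is the maximum of $\min_j v_i(B_j)$ over all partitions $(B_1,\dots,B_n)$ of $G$. An allocation is $\alpha$-MMS if $v_i(A_i)\ge\alpha\cdot\mathsf{MMS}_i$ for all $i$. The goods are *$\varepsilon$-small* if $v_i(\{g\})\le\varepsilon\cdot\mathsf{MMS}_i$ for all $i$ and $g$.

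**Definition 2.2 (Frequency predictions).** For each agent $i$, the algorithm is given in advance a valuation $f_i$ on a set of $m$ *labels*. When a good $g$ arrives, the algorithm observes, for each $i$, a label $\sigma_i(g)$ not yet used for that agent. The true valuation is $v_i(S)=f_i(\sigma_i(S))$.

For additive valuations this is equivalent to the model of Neoh et al. (2026), since an algorithm that observes $v_i(\{g\})$ can attach to $g$ any unused label of that value. In the cluster example, a label records a machine's category for the team in question, and $f_i$ is determined by the category frequencies.

**Online Setting.** Every good must be assigned irrevocably on arrival. The adversary chooses its labels after seeing all earlier decisions. The *competitive ratio* of an algorithm is the largest $\alpha$ for which its final allocation is always $\alpha$-MMS. Our algorithms are deterministic, and we do not restrict their running time. Our adversaries succeed against every sequence of decisions, and hence also against randomized algorithms.

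The share $\mathsf{MMS}_i$ is determined by $f_i$. In our positive results we scale so that $\mathsf{MMS}_i=1$ for all $i$. This loses no generality: an agent with share zero is content with any bundle, so we may replace her prediction by that of an agent with a positive share. For each agent we fix a partition of her labels into $n$ *blocks* of value at least $1$. We identify goods with their labels when the agent is clear.

## 3. Impossibilities Beyond Additivity

We begin with a small example in which an offline guarantee cannot be obtained online.

**Example 3.1.** Two agents each have six labels, two of each of the types $a,b,c$. A bundle is worth the number of types it contains, so the valuations are submodular and both shares equal $3$. Offline, each agent's types form a perfect matching on the goods. The union of two matchings is bipartite, so both agents can receive their shares.

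Online, write each good as its pair of types. The first good is $(a,a)$, and by symmetry it goes to agent 1. The second is $(b,a)$, which must go to agent 2. The third is $(c,b)$. If agent 1 receives it, both agents need the next good, $(b,b)$. If agent 2 receives it, agent 1 needs both of the next goods, $(b,c)$ and $(c,c)$, and agent 2 misses type $c$.

The next lemma yields a much larger loss. It says that the adversary can stop some agent from concentrating her goods in any one part of her labels.

**Lemma 3.2.** *For all $n\ge2$, $b\ge1$ and $\varepsilon>0$, there is a finite set $B$ with weights $w:B\to(0,\varepsilon]$ summing to $1$ that has the following property. If each agent's labels consist of $b$ disjoint copies $B_1,\dots,B_b$ of $B$, then the adversary can force some agent to receive weight at most $1/n+\varepsilon$ from every copy.*

The adversary releases each agent's copies one after another. When an agent has received more than a $1/n$ fraction of what she has seen, the adversary slows her down by showing her exponentially lighter labels. Favoring her further then takes so many goods that the other agents run out of copies.

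The difficulty is that the multiset of weights is announced in advance, so any heavy labels withheld now must be released later. We therefore spread the weight evenly over a long geometric sequence of scales, and release goods in batches that draw on almost all scales at once. Slowing an agent down merely shifts her scales, and only a negligible weight at the ends of the sequence is left over.

**Theorem 3.3.** *For $n\ge2$ and XOS valuations, no online algorithm with frequency predictions has a competitive ratio larger than $1/n$, even if all predictions are identical.*

*Proof.* Apply Lemma 3.2 with $b=n$ and let $f(S)=\max_j w(S\cap B_j)$. Every share equals $1$, and some agent receives value at most $1/n+\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

As $b$ is arbitrary in the lemma, the bound persists if the share is weakened by partitioning into any number $b\ge n$ of bundles. The same lemma also limits submodular valuations, through a coverage function of the form used by Mirrokni et al. (2008).

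**Theorem 3.4.** *For $n\ge2$, $\varepsilon>0$ and submodular valuations with $\varepsilon$-small goods, no online algorithm with frequency predictions has a competitive ratio larger than $1-(1-1/n)^n$.*

*Proof.* Apply Lemma 3.2 with $b=n$ and a parameter $\varepsilon'\le\min\{\varepsilon,1/2\}$. Let
$$f(S)=1-\prod_{j=1}^n\bigl(1-w(S\cap B_j)\bigr).$$
This is the probability that $S$ contains at least one of $n$ independent labels, drawn according to $w$ from $B_1,\dots,B_n$. Hence $f$ is submodular. Every share equals $1$, the goods are $\varepsilon$-small, and some agent receives at most $1-(1-1/n-\varepsilon')^n$. Let $\varepsilon'\to0$. ∎

Lemma 3.2 uses a very large number of goods and widely varying weights. Up to logarithmic factors, neither is needed.

**Proposition 3.5.** *For XOS valuations that are maxima of additive functions with weights in $\{0,1\}$, every online algorithm with frequency predictions has competitive ratio $O(\log^2 n/n)$, even if $m\le2n^2$.*

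## 4. Submodular Valuations

We next show that decreasing marginal values restore a constant guarantee. We first deal with goods that satisfy an agent on their own. The same step is used again in Section 5.

Fix a target $\alpha\in(0,1]$. A label is *large* for agent $i$ if its value alone is at least $\alpha$, and a block is *clean* if it contains no large label. Let $k_i$ be the number of large labels of agent $i$. Number the agents so that $k_1\le\dots\le k_n$, and put
$$r=\max\Bigl\{0,\ \max_{i\in N}(i-k_i)\Bigr\}.$$

**Reservation rule.** Initially, agents $r+1,\dots,n$ are *waiting*. If an arriving good is large for some waiting agent, give it to the such agent with the smallest index, who then stops waiting. We call this good *reserved*.

**Lemma 4.1.** *Exactly $n-r$ goods are reserved, one for each agent $i>r$. Every agent $i\le r$ has $k_i\le n-r$, and hence has at least $r$ clean blocks.*

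*Proof.* An agent $i>r$ has at least $i-r$ large goods. While she waits, she loses at most one of them to each of the agents $r+1,\dots,i-1$, and none to anyone else. She therefore receives one. If $r\ge1$, choose $j$ with $j-k_j=r$. Then $j\ge r$, so $k_i\le k_j=j-r\le n-r$ for every $i\le r$. ∎

Agents $1,\dots,r$ share the other goods by a variant of the greedy rule of Lehmann et al. (2006). Call such an agent *active* while $v_i(A_i)<\alpha$.

> **Algorithm 1.** For each arriving good $g$, perform the first step that applies.
> 1. If the reservation rule applies to $g$, follow it.
> 2. If some active agent $i$ has $v_i(A_i\cup\{g\})\ge\alpha$, give $g$ to one such agent.
> 3. If some agent is active, give $g$ to an active agent maximizing $v_i(g\mid A_i)$.
> 4. Give $g$ to agent 1.

**Theorem 4.2.** *For $n\ge2$ and submodular valuations, given frequency predictions, Algorithm 1 with $\alpha=\frac n{3n-2}$ returns an $\alpha$-MMS allocation.*

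Algorithm 1 uses the predictions only through $\mathsf{MMS}_i$ and $k_i$. It need not observe labels, and it makes $O(n)$ value queries per good, all about goods that have already arrived.

## 5. XOS and Subadditive Valuations

We now show that Theorem 3.3 is almost exact. For XOS valuations, each block has an additive lower bound with the same total value, and this permits a reduction to the theorem of Neoh et al. (2026).

**Proposition 5.1.** *For $n\ge2$ and XOS valuations, given frequency predictions, some online algorithm returns a $\frac1{n+1}$-MMS allocation.*

For subadditive valuations, passing to an additive lower bound can lose a factor logarithmic in $m$. Nevertheless, nearly the same ratio is achievable.

**Theorem 5.2.** *For $n\ge2$ and subadditive valuations, given frequency predictions, some online algorithm returns a $\frac1{n+2}$-MMS allocation. For $n\in\{2,3\}$, the optimal competitive ratio is exactly $1/n$.*

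The proof has two ingredients. The first turns a constant probability of success for each agent into certain success for all agents. It tolerates the confiscation of some goods, which lets us combine it with the reservation rule. Call a set *$p$-random* if it contains each label independently with probability $p$.

**Lemma 5.3.** *Consider $r\ge2$ agents with monotone predictions $f_i$ and targets $\tau_i$. Let $p=1/r$, let $R$ be $p$-random, and let $\kappa\ge0$ be an integer. Suppose that for every $i$,*
$$\Pr[f_i(R)<\tau_i]<(1-p)^\kappa\max\{e^{-2},1/r\}.$$
*Then an online algorithm gives every agent $i$ value at least $\tau_i$, even if the adversary may confiscate up to $\kappa$ goods as they arrive.*

The second ingredient bounds the probability that a random part of a clean block falls short of the target.

**Lemma 5.4.** *Let $r\ge2$ be an integer and let $\alpha>0$. Let $f$ be a subadditive valuation on $B$ with $f(B)\ge(r+2)\alpha$ and $f(\{x\})<\alpha$ for all $x\in B$. If $R\subseteq B$ is $\frac1r$-random, then $\Pr[f(R)<\alpha]<e^{-2/r}$.*

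*Proof of Theorem 5.2.* Apply the reservation rule with $\alpha=1/(n+2)$. By Lemma 4.1, all agents $i>r$ are satisfied, which settles the case $r=0$. If $r=1$, give every unreserved good to agent 1. She misses only $n-1$ goods, so she receives an entire block.

Suppose $r\ge2$. Let $p=1/r$, let $R$ be $p$-random, and fix an agent $i\le r$. For each of her blocks $B$, consider $\Pr[f_i(R\cap B)<\alpha]$. If $B$ is not clean, this probability is at most $1-p$. If $B$ is clean, it is less than $e^{-2p}$ by Lemma 5.4, and $e^{-2p}\le1-p$ because $p\le1/2$. The blocks are disjoint and at least $r$ of them are clean. By monotonicity and independence,
$$\Pr[f_i(R)<\alpha]<e^{-2}(1-p)^{n-r}.$$
Now apply Lemma 5.3 to agents $1,\dots,r$, treating the $\kappa=n-r$ reserved goods as confiscated.

For $n\in\{2,3\}$, let $R$ be $\frac1n$-random. Every partition of a block $B$ into $n$ parts has a part of value at least $1/n$. Taking a uniformly random partition shows that $\Pr[f_i(R\cap B)\ge1/n]\ge1/n$. Hence
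$$\Pr[f_i(R)<1/n]\le(1-1/n)^n<1/n.$$
Lemma 5.3, applied to all $n$ agents with $\kappa=0$, gives the ratio $1/n$. It is optimal by Theorem 3.3. ∎

## 6. Small Goods

For submodular valuations with small goods, the value of a random bundle is concentrated. Lemma 5.3 then matches Theorem 3.4, with an error term that depends on neither $n$ nor $m$.

**Theorem 6.1.** *For $n\ge2$ and submodular valuations with $\varepsilon$-small goods, given frequency predictions, some online algorithm has competitive ratio at least $1-(1-1/n)^n-3\sqrt\varepsilon$.*

## 7. Conclusion

The ability of frequency predictions to recover offline share guarantees depends on the valuation class. A constant fraction of the maximin share survives for submodular valuations. For XOS and subadditive valuations, the optimal ratio is $(1-o(1))/n$.

Several questions remain. We do not know whether the ratio is exactly $1/n$ for $n\ge4$. For submodular valuations with arbitrary goods and many agents, our bounds leave the interval between $1/3$ and $1-1/e$. Our impossibilities also rely on adaptivity, so it would be interesting to know what randomized algorithms achieve against an oblivious adversary.

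## References

- H. Akrami, K. Mehlhorn, M. Seddighin, and G. Shahkarami. Randomized and deterministic maximin-share approximations for fractionally subadditive valuations. NeurIPS, 2023.
- Y. Babichenko, M. Feldman, R. Holzman, and V. V. Narayan. Fair division via quantile shares. STOC, 2024.
- G. Ben Uziahu and U. Feige. On fair allocation of indivisible goods to submodular agents. Preprint, 2023.
- A. Berlin, A. Eden, and Y. Feldman. Online maximin-share allocation with MMS advice. arXiv:2611.40073, 2026.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Chawla, Z. Huang, P. Kulkarni, R. Mehta, and P. Shahkar. Single-or-sample: Online fair allocation for combinatorial agents. arXiv:2609.32286, 2026.
- T. Chen and H. Zhu. Online fair division with maximin share information. arXiv:2612.05266, 2026.
- P. Erdős and J. L. Selfridge. On a combinatorial game. *J. Combin. Theory Ser. A*, 1973.
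- U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 2009.
- U. Feige. From multi-allocations to allocations, with subadditive valuations. Preprint, 2025.
- V. Jain, C. Mizgerd, and S. Ravichandran. Thinned quantile shares are universally feasible. arXiv:2605.04300, 2026.
- Y. Kawase and H. Sumita. Online max-min fair allocation. SAGT, 2022.
- B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.*, 2006.
- V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.
- T. Y. Neoh, J. Peters, and N. Teh. Online fair division with additional information. ICML, 2026. arXiv:2505.24503.
- T. Y. Neoh and N. Teh. Online fair division with frequency predictions. arXiv:2610.34625, 2026.
- S. Zhou, R. Bai, and X. Wu. Multi-agent online scheduling: MMS allocations for indivisible items. ICML, 2023.
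- *Online fair division with unreliable predictions.* arXiv:2612.26547, 2026.
- *On the Erdős matching conjecture and its rainbow version.* arXiv:2612.27190, 2026.
- *The Erdős matching conjecture for families with no three pairwise disjoint sets: all $n$ for sufficiently large $r$.* arXiv:2612.18564, 2026.

# Appendix

## A. Omitted Proofs from Section 3

### Proof of Lemma 3.2

**The labels.** Fix a rational $\theta\in(1,2]$ such that
$$\beta:=\theta^3/n\le\min\{1,\ 1/n+\varepsilon/2\}.$$
Let $T$ be a large integer, and put $L=\lceil\log_\theta(n+nbT)\rceil$ and $J=TL$. Choose a positive integer $M$ such that $M\theta^h$ is an integer for every $h\in[J+L]$.

For each $h\in[J+L]$, the set $B$ contains $TM\theta^h$ labels of *class* $h$, each of weight $\theta^{-h}/(JM)$. Every class has total weight $T/J$, so $B$ has total weight $T+1$. We divide all weights by $T+1$ at the end.

**The adversary.** For each agent $i$, the adversary maintains a *current copy*, initially $B_1$, and a *surplus* $s_i$, initially $0$. It releases goods in batches. At the start of a batch, it sets $\ell_i=\lfloor s_i\rfloor$ and $a_i=\theta^{-\ell_i}\le1$.

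For each $j\in[J]$, the batch contains $M\theta^j$ goods of *size* $\theta^{-j}/(JM)$. For agent $i$, each of these goods carries an unused label of class $j+\ell_i$ from her current copy. The sizes in a batch sum to $1$, and the weight of any good to agent $i$ is $a_i$ times its size.

Let $x_i$ be the total size that agent $i$ receives from the batch, so that $\sum_ix_i=1$. The adversary then updates
$$s_i\leftarrow\max\{0,\ s_i+a_i(x_i-\beta)\}.\tag{1}$$
If the weight released from an agent's current copy now exceeds $T-1$, that copy is *closed* and her next copy becomes current. As soon as some agent has closed all $b$ copies, the adversary releases the remaining goods with arbitrary unused labels. This is possible because all agents have the same number of unused labels.

**The batches are well defined.** We show by induction that the required labels exist and that $s_i\le L$ always holds.

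Suppose $s_i\le L$ for all $i$ at the start of a batch. Then $j+\ell_i\in[J+L]$. Including this batch, the weight released from an agent's current copy is at most $T$. A batch of weight $a_i$ takes weight at most $a_i/J$ from each class. Hence at most $T/J$ is requested from any class in total, and the labels exist.

Now consider the potential $\sum_i\theta^{s_i}$, and put $z_i=s_i+a_i(x_i-\beta)$. Since $|z_i-s_i|\le1$, the mean value theorem gives some $\xi_i\in[\ell_i-1,\ell_i+2]$ with
$$\theta^{z_i}-\theta^{s_i}=\theta^{\xi_i-\ell_i}(x_i-\beta)\ln\theta\le(\theta^2x_i-\beta/\theta)\ln\theta.$$
The right-hand sides sum to $(\theta^2-n\beta/\theta)\ln\theta=0$. If $z_i<0$, taking the maximum in (1) adds a further
$$1-\theta^{z_i}\le-z_i\ln\theta\le a_i\beta\ln\theta\le a_i.$$
So the potential grows by at most $\sum_ia_i$, the total weight released in the batch. It starts at $n$, and the batches release weight at most $T$ from each of the $nb$ copies. Thus the potential never exceeds $n+nbT$, and $s_i\le L$ after the batch. This completes the induction.

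In particular, $a_i\ge\theta^{-L}$ in every batch, so some agent $i$ eventually closes all her copies.

**This agent's bundle.** Fix one of her copies. By (1), each batch changes her surplus by at least $a_i(x_i-\beta)$, and her surplus stays in $[0,L]$. Summing over the batches during which this copy was current gives
$$\sum a_ix_i\le\beta\sum a_i+L\le\beta T+L.$$
The labels of this copy that were unused when it closed weigh less than $2$ in total. After normalization, she therefore receives weight at most
$$\frac{\beta T+L+2}{T+1}\le\frac1n+\frac\varepsilon2+\frac{L+2}{T}$$
from the copy. Since $L=O(\log T)$ for fixed $n,b,\theta$, this is at most $1/n+\varepsilon$ for large $T$. For large $T$, every normalized weight is also at most $1/(T+1)\le\varepsilon$. ∎

### Proof of Proposition 3.5

Let $L=\lfloor2\log_2n\rfloor+1$ and $k=\lfloor n/(2L)\rfloor$, with $n$ large enough that $k\ge1$. Each agent has $n$ disjoint sets $B_1,\dots,B_n$ of $k$ labels each, together with $n^2$ null labels. Her prediction is $f(S)=\max_j|S\cap B_j|$, so her share is $k$.

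Each agent's sets are released one after another. Her *level* is the number of goods she holds from her current set. As long as all levels are below $L$, some level $\ell$ is shared by at least $n/L$ agents. The adversary releases a good that carries the next label of the current set for each agent at level $\ell$, and a null label for everyone else. It repeats this until some agent has exhausted all her sets, and then finishes arbitrarily.

After any of the repeated steps, let $G_\ell$ count the goods released for level $\ell$. Let $N_\ell$ count the pairs $(i,j)$ such that agent $i$ holds at least $\ell$ goods from her set $B_j$. Then $N_0=n^2$ and $N_{\ell+1}\le G_\ell$. Each good released for level $\ell$ uses at least $n/L$ labels belonging to pairs counted by $N_\ell$. Hence $G_\ell\cdot n/L\le kN_\ell$, which gives $G_\ell\le N_\ell/2$.

It follows that $N_L\le n^22^{-L}<1$ and $\sum_\ell G_\ell<n^2$. Thus, during the repeated steps, nobody obtains $L$ goods from one set, and null labels remain available. The agent who exhausts her sets ends with value less than $L$, and $L/k=O(\log^2n/n)$. ∎

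## B. Omitted Proofs from Section 4

### Proof of Theorem 4.2

By Lemma 4.1, all agents $i>r$ reach $\alpha$. Suppose that an agent $i\le r$ has $v_i(A_i)<\alpha$ in the final allocation. She is then active throughout, so Step 4 is never used.

Let $c=n-k_i$, so that $r\le c\le n$, and let $C$ be the union of $c$ of her clean blocks. For each such block $B$, submodularity gives
$$\sum_{g\in B\setminus A_i}v_i(g\mid A_i)\ge v_i(A_i\cup B)-v_i(A_i)>1-\alpha.$$
Therefore
$$\sum_{g\in C\setminus A_i}v_i(g\mid A_i)>c(1-\alpha).\tag{2}$$
We bound this sum from above according to the step that assigned each good.

**Steps 1 and 2.** These steps assign at most one good to each other agent and none to $i$, so at most $n-1$ goods in total. They assign all $k_i$ goods that are large for $i$, because $i$ is always active. None of those goods lies in $C$. Hence at most $n-1-k_i=c-1$ goods of $C$ are assigned in these steps. Each contributes less than $\alpha$ to (2).

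**Step 3.** Suppose this step gives $g$ to an agent $j\ne i$, and let $A_i'$ and $A_j'$ be the two bundles just beforehand. Then
$$v_i(g\mid A_i)\le v_i(g\mid A_i')\le v_j(g\mid A_j').$$
For fixed $j$, the right-hand sides sum to the value of $j$'s bundle after her last good from Step 3. This value is below $\alpha$, as otherwise Step 2 would have applied. There are at most $r-1\le c-1$ such agents $j$.

Combining these bounds with (2) gives $c(1-\alpha)<2(c-1)\alpha$. Thus $\alpha>\frac c{3c-2}\ge\frac n{3n-2}$, a contradiction. ∎

## C. Omitted Proofs from Section 5

### Proof of Proposition 5.1

We use Theorem 5.1 of Neoh et al. (2026), applied to the round robin share. It states that, for additive valuations with frequency predictions, an online algorithm gives every agent at least the sum of her $n$-th, $2n$-th, $3n$-th, … largest values. If her values total $W$ and are each at most $\alpha$, this sum is at least $(W-(n-1)\alpha)/n$.

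Let $\alpha=1/(n+1)$ and fix an agent. Since $f_i$ is XOS, each block $B$ has nonnegative weights summing to $1$ such that every subset of $B$ is worth at least its weight. Call $B$ *heavy* if one of these weights is at least $\alpha$. In each heavy block, lower one such weight to $\alpha$ and all other weights to $0$. Run the additive algorithm on the resulting weights of all agents.

If the agent has $k$ heavy blocks, she receives weight at least
$$\frac{k\alpha+(n-k)-(n-1)\alpha}{n}=(n-k)\alpha+\frac\alpha n.$$
Either she receives a label of weight $\alpha$ from a heavy block, or all this weight comes from the other $n-k$ blocks. In both cases she receives weight at least $\alpha$ from a single block, so $v_i(A_i)\ge\alpha$. ∎

### Proof of Lemma 5.3

At any time, let $U_i$ be the set of unused labels of agent $i$, and let $\kappa'$ be the number of confiscations still allowed. Define
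$$Q_i=(1-p)^{-\kappa'}\Pr\bigl[f_i\bigl(\sigma_i(A_i)\cup(R\cap U_i)\bigr)<\tau_i\bigr].$$
When a good arrives, let $Q_i^1$ be the new value of $Q_i$ if agent $i$ receives it, and $Q_i^0$ the new value if another agent does. Then
$$Q_i=(1-p)Q_i^0+pQ_i^1\qquad\text{and}\qquad0\le Q_i^1\le Q_i^0.$$

If $1/r\ge e^{-2}$, let $\varphi(Q)=rQ$. Otherwise, let $\varphi(0)=0$ and
$$\varphi(Q)=\Bigl(p+\frac{1-p}2\ln\frac1Q\Bigr)^{-1}\qquad\text{for }0<Q\le\frac1{1-p}.$$
The expression in parentheses is positive because $(1-p)\ln(1-p)\ge-p$. In both cases $\varphi$ is nonnegative and increasing, and $\varphi(1)=r$.

> **Algorithm 2.** Give each good that is not confiscated to an agent maximizing $\varphi(Q_i^0)-\varphi(Q_i^1)$.

We show that this maintains
$$\sum_i\varphi(Q_i)<r.\tag{3}$$
By hypothesis, every term is initially below $1$. Inequality (3) implies $Q_i<1$, so $Q_i^0$ always lies in the domain of $\varphi$. At the end, the probability defining $Q_i$ is $0$ or $1$, so $Q_i<1$ means that agent $i$ has reached her target.

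A confiscation replaces $Q_i$ by $(1-p)Q_i^0\le Q_i$, which preserves (3). Now consider a good that is not confiscated. If $\varphi$ is linear, a uniformly random recipient preserves the sum in expectation, and Algorithm 2 chooses the recipient that minimizes it. It remains to treat the second choice of $\varphi$.

Put
$$u_i=\varphi(Q_i),\quad z_i=\varphi(Q_i^0),\quad d_i=z_i-\varphi(Q_i^1),\quad D=\max_id_i,\quad Z=\sum_iz_i.$$
Note that $0\le d_i\le z_i$. The new sum is $Z-D$, so we must prove $Z<r+D$.

**An inequality for one agent.** For $x\ge0$, we have
$$-\ln(1-p+pe^{-x})\le\frac{px}{1+(1-p)x/2}.\tag{4}$$
Indeed, both sides vanish at $0$, their derivatives are $p/(p+(1-p)e^x)$ and $p/(1+(1-p)x/2)^2$, and
$$p+(1-p)e^x\ge1+(1-p)(x+x^2/2)\ge(1+(1-p)x/2)^2.$$

Fix an agent with $z_i>0$, so that also $u_i>0$, and drop the index. If $Q^1>0$, take $x=\ln(Q^0/Q^1)$ and set
$$s=\frac{(1-p)x}2=\frac1{z-d}-\frac1z=\frac d{z(z-d)}.$$
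The left side of (4) is then $\ln(Q^0/Q)$. Multiplying (4) by $(1-p)/2$ gives
$$\frac1u-\frac1z\le\frac{ps}{1+s}=\frac{pd}{z(z-d)+d}.\tag{5}$$
If $Q^1=0$, then $d=z$, and the same bound follows by letting $x\to\infty$.

**Case 1: $D\ge1$.** Multiplying (5) by $uz$ gives
$$z-u\le pu\cdot\frac{dz}{z(z-d)+d}.$$
If $z\ge1$, the denominator equals $z+(z-1)(z-d)\ge z$, so the fraction is at most $d\le D$. If $z<1$, the denominator is positive and at least $d$, so the fraction is at most $z\le D$. Hence $z_i\le(1+pD)u_i$ for every agent, including those with $z_i=0$. By (3),
$$Z<(1+pD)r=r+D.$$

**Case 2: $D<1$.** Rearranging (5) gives
$$z-u\le\frac{pdz^2}{z^2-(1-p)dz+d}.$$
The denominator is affine in $d$ and positive at both $d=0$ and $d=1$. The derivative of the right side with respect to $d$ is $pz^4$ divided by the square of the denominator. So the right side increases on $[0,1]$, and we may replace $d$ by $D$. With $y=(1-p)z$ and $\delta=(1-p)^2D<1$, we obtain
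$$z-u\le pD\cdot\frac{y^2}{y^2-\delta(y-1)}\le pD\bigl(1+\delta(y-1)\bigr).$$
The last step uses the identity
$$\bigl(1+\delta(y-1)\bigr)\bigl(y^2-\delta(y-1)\bigr)-y^2=\delta(y-1)^2(y+1-\delta)\ge0.$$
The resulting bound $z-u\le pD(1+\delta(y-1))$ also holds when $z=0$. Summing it over all agents and using (3), we get
$$Z-r<D+pD\delta\bigl((1-p)Z-r\bigr).$$
Let $X=Z-r-D$. Then $(1-p)Z-r=(1-p)(X+D)-1\le(1-p)X$. Hence $X<p(1-p)D\delta\cdot X$. The coefficient on the right lies in $[0,1)$, so $X<0$.

In both cases $Z<r+D$, so (3) is maintained. ∎

### Proof of Lemma 5.4

Fix an order on $B$. Given $S\subseteq B$, scan its elements in this order and add them to a pile. Whenever the pile reaches value $\alpha$, remove it as a *piece* and start an empty pile. Let $K(S)$ be the number of pieces. Put $q=\Pr[f(R)<\alpha]$, which is positive because $R$ may be empty.

**An upper bound on the number of pieces.** We claim that, for every monotone valuation $f$,
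$$\mathbb E[K(R)]\le\ln(1/q),\quad\text{with strict inequality if }q<1.\tag{6}$$
We use induction on $|B|$, the empty case being trivial. Write $B=[k]$ and define
$$F_a=\Pr[f(R\cap[a])<\alpha],\qquad q_a=\Pr[f(R\setminus[a])<\alpha].$$
Then $1=F_0\ge\dots\ge F_k=q$. Monotonicity and independence give $q\le F_aq_a$.

The first piece ends at $a$ with probability $F_{a-1}-F_a$, and this event is independent of $R\setminus[a]$. By induction, the expected number of later pieces is then at most $\ln(1/q_a)\le\ln(F_a/q)$. Therefore
$$\mathbb E[K(R)]\le\sum_{a=1}^k(F_{a-1}-F_a)\Bigl(1+\ln\frac{F_a}q\Bigr)\le\int_q^1\Bigl(1+\ln\frac xq\Bigr)dx=\ln\frac1q.$$
The sum is a lower Riemann sum of a strictly increasing function, so the second inequality is strict when $q<1$. This proves (6).

**A lower bound on the number of pieces.** Assign each element of $B$ independently and uniformly to one of $R_1,\dots,R_r$. Each $R_j$ is distributed as $R$.

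Every piece is the union of two sets of value below $\alpha$, namely its last element and the rest of the piece. The final pile also has value below $\alpha$. Thus $B$ is a union of $r+2\sum_jK(R_j)$ sets of value below $\alpha$. If $\sum_jK(R_j)\le1$, subadditivity would give $f(B)<(r+2)\alpha$, contrary to the hypothesis.

Hence $\sum_jK(R_j)\ge2$ always, and $\mathbb E[K(R)]\ge2/r$. By (6), this forces $q<1$ and then $\ln(1/q)>2/r$. ∎

## D. Omitted Proofs from Section 6

### Proof of Theorem 6.1

Fix an agent and let $f=\min\{f_i,1\}$, which is monotone and submodular. Let $B_1,\dots,B_n$ be her blocks, and let $R$ be $\frac1n$-random. The following two estimates are standard.

**Mean.** Condition on $X=R\cap(B_1\cup\dots\cup B_{j-1})$. The function $S\mapsto f(X\cup S)-f(X)$ is subadditive and takes the value $1-f(X)$ on $B_j$. Partitioning $B_j$ uniformly at random into $n$ parts shows that its expected value on $R\cap B_j$ is at least $(1-f(X))/n$. Induction on $j$ gives
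$$\mathbb E[f(R)]\ge1-(1-1/n)^n.$$

**Variance.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that if $Y$ is a bounded function of independent variables, and each $Y_x$ is a bounded function of all of them except variable $x$, then $\operatorname{Var}Y\le\sum_x\mathbb E[(Y-Y_x)^2]$. Take $Y=f(R)$ and $Y_x=f(R\setminus\{x\})$. By submodularity, each difference $Y-Y_x$ lies in $[0,\varepsilon]$, and these differences sum to at most $f(R)\le1$. Hence $\operatorname{Var}f(R)\le\varepsilon$.

Chebyshev's inequality now gives
$$\Pr\bigl[f(R)<1-(1-1/n)^n-3\sqrt\varepsilon\bigr]\le\frac19<e^{-2}.$$
The theorem follows from Lemma 5.3, applied to all $n$ agents with $\kappa=0$. ∎
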